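# A MARTINGALE PROOF OF THE CENTRAL LIMIT THEOREM FOR $L_p$-NORMS OF BIVARIATE DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We give a short proof, at fixed sample size, of the central limit theorem for weighted $L_p$-errors ($1\le p<\infty$) of bivariate kernel density estimators. The assumptions are those of Horváth (1991): a bounded, compactly supported kernel with zero first moments, a density that is positive and $C^2$ near a rectangle carrying the weight, $nh^4\to\infty$ and $nh^6=O(1)$. His centering and variance each omit a term. We supply both terms and show that his statement holds exactly when they tend to zero.

*AMS subject classifications.* Primary 62G20; secondary 60F05, 60G42.

*Key words and phrases.* Kernel estimate, $L_p$-norm, central limit theorem, martingale.

## 1. Introduction

Given independent observations $X_1,X_2,\dots$ from a density $f$ on $\mathbb R^2$, a kernel $K$ and bandwidths $h=h(n)>0$, put

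$$f_n(x)=\frac1{nh^2}\sum_{k=1}^nK\Big(\frac{x-X_k}{h}\Big),\qquad I_n(p)=\int|f_n(x)-f(x)|^p\,\omega(x)\,dx,$$

where $\omega$ is a weight function. Our subject is the limit law of $I_n(p)$.

For $p=2$ the statistic is a polynomial in the kernel terms, and Hall (1984) treated it by martingale methods. The proofs for general $p$ known to us first replace the sample by a process with independent increments. Csörgő and Horváth (1988) used a Gaussian approximation on the line. In the plane, Horváth (1991) made the sample size Poisson. His argument also needs a bivariate Berry–Esseen bound, a strong approximation, a decomposition into large and small blocks, and a return to the fixed sample size. Beirlant and Mason (1995) found another way to undo the Poissonization, which underlies Giné, Mason and Zaitsev (2003) and Lee, Song and Whang (2013). These later results need no smoothness of $f$, but they do not cover the bias that arises at the optimal bandwidth. Berlinet (1999) surveys the techniques.

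We work under Horváth's conditions:

- (C1) $K$ is bounded and has compact support;
- (C2) $\int K(u)\,du=1$;
- (C3) $D=\int K^2(u)\,du>0$;
- (C4) $\int uK(u)\,du=0$;
- (C5) $\omega$ is bounded, measurable, not almost everywhere zero, and vanishes off a compact rectangle $A$;
- (C6) $f$ is bounded away from $0$ and $\infty$ on $A$;
- (C7) $f$ is twice continuously differentiable on a neighborhood of $A$;
- (C8) $nh^6=O(1)$;
- (C9) $nh^4\to\infty$.

We have dropped his continuity assumption on $\omega$ and made two tacit conventions explicit. The weight must be nontrivial for the variance to be positive. The neighborhood in (C7) is presupposed by his uniform estimates, such as his (2.25), since $Ef_n$ on $A$ involves values of $f$ just outside $A$.

Let $N$ be standard normal, and let $N_1,N_2$ be jointly normal, each standard, with correlation $\rho$. For $v>0$ set

$$\Lambda(v,m)=E|v^{1/2}N+m|^p,\qquad \Psi(v,m,\rho)=\operatorname{Cov}\big(|v^{1/2}N_1+m|^p,\ |v^{1/2}N_2+m|^p\big).$$

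The function $\Lambda$ is smooth. Its partial derivative $\Lambda_v$ is positive, and $\Lambda_m$ has the sign of $m$. Write

$$f_{(n)}=Ef_n,\qquad m_n=n^{1/2}h\,(f_{(n)}-f),\qquad r(y)=\frac1D\int K(u)K(u+y)\,du.$$

Horváth's norming constants are

$$e(n)=\int\Lambda(Df,m_n)\,\omega\,dx,\qquad \sigma^2(n)=\iint\Psi\big(Df(x),m_n(x),r(y)\big)\,\omega^2(x)\,dx\,dy,$$

and his theorem asserts that

$$\frac1{\sigma(n)h}\big\{(n^{1/2}h)^pI_n(p)-e(n)\big\}\to_{\mathscr D}N(0,1).\tag{1.1}$$

As the examples below show, **(1.1) is false in this generality**. Two further constants are needed. With $\kappa=\int uK^2(u)\,du$, they are

$$b(n)=-\int\Lambda_v(Df,m_n)\,(\kappa\cdot\nabla f)\,\omega\,dx,\qquad \tau(n)=\int\Lambda_m(Df,m_n)\,f\,\omega\,dx.$$

**THEOREM.** *Suppose that $1\le p<\infty$ and that* (C1)–(C9) *hold. Then $s^2(n)=\sigma^2(n)-\tau^2(n)$ is bounded away from $0$ and $\infty$ for large $n$, and*

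$$\frac1{s(n)h}\big\{(n^{1/2}h)^pI_n(p)-e(n)-h\,b(n)\big\}\to_{\mathscr D}N(0,1).$$

To describe the limits of the constants, let

$$g(x)=\frac12\sum_{i,j=1}^2\frac{\partial^2f(x)}{\partial x_i\,\partial x_j}\int u_iu_jK(u)\,du.$$

Define $S_\lambda^2$, $b_\lambda$ and $\tau_\lambda$ by substituting $\lambda^{1/2}g$ for $m_n$ in $\sigma^2(n)$, $b(n)$ and $\tau(n)$.

**COROLLARY.** *Suppose that $1\le p<\infty$ and that* (C1)–(C9) *hold.*

(i) *If $nh^6\to\lambda\ge0$, then*

$$h^{-1}\big\{(n^{1/2}h)^pI_n(p)-e(n)\big\}\to_{\mathscr D}N\big(b_\lambda,\ S_\lambda^2-\tau_\lambda^2\big).$$

(ii) *Statement* (1.1) *holds if and only if $b(n)\to0$ and $\tau(n)\to0$. In particular, it holds when $K$ is even and $nh^6\to0$.*

Thus the theorem contains every case in which (1.1) is true and gives the limit in all the others. Each correction can occur for every $p$. In both examples, $f$ is the standard normal density and $\omega=1_A$.

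*The variance.* Take $A=[-\frac12,\frac12]^2$, $K=1_A$ and $h=n^{-1/6}$. Then $g(x)=(|x|^2-2)f(x)/24<0$ on $A$, so $\tau_1<0$.

*The centering.* Take $A=[-2,-1]^2$, $h=n^{-1/5}$ and $K(u)=K_1(u_1)1\{|u_2|\le\frac12\}$, where $K_1=\frac23 1_{[-1,0)}+\frac16 1_{[0,2]}$. This kernel satisfies (C1)–(C4) and has $\kappa=(-\frac16,0)$. Since $\partial f/\partial x_1>0$ on $A$, we get $b_0>0$.

For $p=2$ both corrections can be seen directly. Taylor's formula gives

$$nh^2EI_n(2)=e(n)-h\int(\kappa\cdot\nabla f)\,\omega\,dx+O(h^2).$$

Also, the part of $nhI_n(2)$ that is linear in $f_n-f_{(n)}$ has limiting variance $4\lambda\operatorname{Var}(g\omega)(X_1)$, whereas the corresponding term of $S_\lambda^2$ is $4\lambda E(g\omega)^2(X_1)$.

In Horváth (1991), the term $b(n)$ is lost between (2.37) and (2.23), where (2.8) is not accurate enough. The term $\tau(n)$ is lost in Lemma 5, where the left side of (2.58) is of order $h^2$ and not $o(h^2)$. The variance correction is not new in itself. It appears for $p=2$ in Hall (1984), and Lopuhaä and Musta (2019) found it for general $p$ on the line, noting the disagreement with Csörgő and Horváth (1988).

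Our method is to reveal the observations one at a time and linearize the resulting martingale differences. It uses no Poissonization, blocking, strong approximation or multivariate rate of convergence. The only limit theorems we quote are the Lindeberg and martingale central limit theorems.

The ingredients have precedents. Devroye (1991) used this martingale for concentration of the $L_1$-error. Kesten and Lee (1996) and Penrose and Yukich (2001) used Doob martingales to prove normality of geometric functionals. Lemma 1 is an approximate Clark formula [cf. Decreusefond and Halconruy (2019)], the partial resampling in Lemma 2 is in the spirit of Chatterjee (2008), and Lemma 4 is a routine use of the method of Stein (1972). We have not seen them combined to treat $I_n(p)$.

## 2. Proofs

Throughout, (C1)–(C9) hold, $n$ is large, and $C$ denotes constants that depend neither on $n$ nor on points of $A$. Integrals in $x$ are over $A$, and $E_k$ is conditional expectation given $X_1,\dots,X_k$. We put $H(u)=|u|^p$ and $H'(u)=p|u|^{p-1}\operatorname{sign}u$. Note that $H'$ is nondecreasing and is continuous off the origin.

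It suffices to prove the theorem along a subsequence of any given subsequence. Taylor's formula gives $f_{(n)}=f+h^2g+o(h^2)$ uniformly on $A$, and translation is continuous in $L_1$. We may therefore assume that $nh^6\to\lambda<\infty$ and that

$$m_n\to m=\lambda^{1/2}g\ \text{ uniformly on }A,\qquad \omega(x+hy)\to\omega(x)\ \text{ for almost all }(x,y).\tag{2.1}$$

Then $\sigma^2(n)\to S_\lambda^2$, $b(n)\to b_\lambda$ and $\tau(n)\to\tau_\lambda$ by dominated convergence.

Define

$$Y_k(x)=\frac1{n^{1/2}h}\Big\{K\Big(\frac{x-X_k}h\Big)-h^2f_{(n)}(x)\Big\},\qquad Z=m_n+\sum_{k=1}^nY_k,\qquad Z_k=Z-Y_k.$$

The statistic to be studied is

$$T=h^{-1}(n^{1/2}h)^pI_n(p)=h^{-1}\int H(Z)\,\omega\,dx.$$

We shall compare $T-ET$ with the sum of the martingale differences

$$L_k=h^{-1}\int Y_kG_k\,\omega\,dx,\qquad G_k(x)=E_{k-1}H'(Z_k(x)).$$

Lemma 1 makes the comparison, Lemmas 2 and 3 find the variance, and Lemma 4 evaluates $ET$.

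We first record some elementary facts. By (C9),

$$|Y_k(x)|\le\delta:=\frac{2\sup|K|}{n^{1/2}h}=o(h).$$

A change of variables shows that $\int|Y_k|\,dx$ and $\sup_AE|Y_k|$ are both at most $Chn^{-1/2}$. By Hölder's inequality, $(\int|Y_kR|)^\nu\le(\int|Y_k|)^{\nu-1}\int|Y_k||R|^\nu$ for $\nu\ge1$. Hence, for any random function $R$ independent of $X_k$,

$$E\Big(h^{-1}\int|Y_kR\,\omega|\,dx\Big)^\nu\le Cn^{-\nu/2}\int E|R|^\nu\,dx.\tag{2.2}$$

The same change of variables gives

$$nEY_k(x)Y_k(x+hy)=c_n(x,y)-h^2f_{(n)}(x)f_{(n)}(x+hy),\tag{2.3}$$

where

$$c_n(x,y)=\int K(u)K(u+y)f(x-hu)\,du.$$

This function vanishes for $y$ outside a fixed disc $B$, and it converges to $Df(x)r(y)$ uniformly on $A\times B$.

Finally, $e^u\le1+u+u^2$ for $|u|\le1$, so $Ee^{\pm Y_k(x)}\le1+C/n$ on $A$. Consequently,

$$\text{every moment of }Z(x)\text{ and }Z_k(x)\text{ is bounded uniformly in }n,\ k\text{ and }x\in A.\tag{2.4}$$

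**LEMMA 1.** *We have $E\big(T-ET-\sum_{k=1}^nL_k\big)^2\to0$.*

PROOF. Let $T_k=h^{-1}\int H(Z_k)\,\omega\,dx$ and $R_k=H'(Z_k+\delta)-H'(Z_k-\delta)$. Since $H'$ is monotone,

$$T=T_k+h^{-1}\int Y_kH'(Z_k)\,\omega\,dx+\varepsilon_k,\qquad|\varepsilon_k|\le h^{-1}\int|Y_kR_k\,\omega|\,dx.$$

The operators $P_k=E_k-E_{k-1}$ are mutually orthogonal projections, and $T-ET=\sum_kP_kT$. As $Z_k$ does not involve $X_k$, the operator $P_k$ sends the first term above to $0$ and the second to $L_k$. Hence, by (2.2),

$$E\Big(T-ET-\sum_kL_k\Big)^2=\sum_kE(P_k\varepsilon_k)^2\le\sum_kE\varepsilon_k^2\le C\int ER_1^2\,dx.$$

For each $x\in A$, Lindeberg's theorem shows that $Z_1(x)$ converges in law to $N(m(x),Df(x))$. This law has no atom at $0$, so $R_1(x)\to0$ in probability. By (2.4) and dominated convergence, the last integral tends to $0$. □

For $x\in A$ and $|\rho|\le1$, let $\xi_i=(Df(x))^{1/2}N_i+m(x)$, $i=1,2$. Put $J(x,\rho)=EH'(\xi_1)H'(\xi_2)$ and

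$$q(t)=\iint Df(x)\,r(y)\,J\big(x,t\,r(y)\big)\,\omega^2(x)\,dx\,dy,\qquad0\le t\le1.$$

**LEMMA 2.** *We have $\sum_{k=1}^nE_{k-1}L_k^2\to\int_0^1q(t)\,dt-\tau_\lambda^2$ in $L_1$.*

PROOF. The sum equals $\int_0^1Q_n(t)\,dt$, where $Q_n(t)=nE_{k-1}L_k^2$ with $k=\lceil nt\rceil$. By (2.2) and (2.4), $EQ_n(t)\le C$. It is therefore enough to show that $Q_n(t)\to q(t)-\tau_\lambda^2$ in $L_1$ for each fixed $t\in(0,1)$.

Form $Z_k^*$ from $Z_k$ by replacing $X_{k+1},\dots,X_n$ with fresh independent copies. Given $X_1,\dots,X_{k-1}$, the two fields are independent and have the same law, so

$$G_k(x)G_k(x')=E_{k-1}\big[H'(Z_k(x))H'(Z_k^*(x'))\big].$$

Write $L_k^2$ as a double integral in $(x,x')$, substitute $x'=x+hy$ and apply (2.3). This gives

$$Q_n(t)=E_{k-1}U-(E_{k-1}V)^2,\tag{2.5}$$

where

$$U=\iint_{A\times B}c_n(x,y)\,H'(Z_k(x))\,H'(Z_k^*(x+hy))\,\omega(x)\,\omega(x+hy)\,dx\,dy,$$

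$$V=\int f_{(n)}\,H'(Z_k)\,\omega\,dx.$$

Both integrals obey a law of large numbers, for the following reason. Let $\zeta_n(z)$ be random functions on a bounded set, with $E\zeta_n^4(z)\le C$. Suppose that, for almost all $(z,z')$, the pair $(\zeta_n(z),\zeta_n(z'))$ converges in law to independent variables with means $\theta(z)$ and $\theta(z')$. Then uniform integrability and dominated convergence give

$$E\Big(\int(\zeta_n-\theta)\,dz\Big)^2=\iint E\big[(\zeta_n(z)-\theta(z))(\zeta_n(z')-\theta(z'))\big]\,dz\,dz'\to0.\tag{2.6}$$

The integrands of $U$ and $V$ have bounded fourth moments by (2.4). To check the other hypothesis, fix distinct interior points $x,x'$ of $A$ and $y,y'\in B$, and consider

$$\big(Z_k(x),\ Z_k^*(x+hy);\ \ Z_k(x'),\ Z_k^*(x'+hy')\big).$$

Apart from its mean, this vector is a sum of independent centered vectors of length at most $2\delta\to0$. By (2.1) and (2.3), the first two coordinates have limiting mean $m(x)$ and limiting variance $Df(x)$. They share $k-1$ observations, so their covariance tends to $tDf(x)r(y)$. The same holds for the second pair at $(x',y')$. Covariances between the pairs are $O(h^2)$, because the term $c_n$ in (2.3) eventually vanishes for them.

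By Lindeberg's theorem, the two pairs converge jointly to *independent* normal pairs. The first has the law of $(\xi_1,\xi_2)$ with $\rho=t\,r(y)$. No limiting coordinate has an atom at $0$, so the convergence persists after applying $H'$. Since $EH'(\xi_1)=\Lambda_m(Df(x),m(x))$, we conclude from (2.1) and (2.6) that $U\to q(t)$ and $V\to\tau_\lambda$ in $L_2$. Conditional expectation contracts $L_2$, and the claim follows from (2.5). □

**LEMMA 3.** *We have $\int_0^1q(t)\,dt=S_\lambda^2>\tau_\lambda^2$.*

PROOF. Fix $x\in A$ and put $v=Df(x)$ and $F(u)=H(v^{1/2}u+m(x))$. Let $a_j=a_j(x)$, $j\ge0$, be the coefficients of $F$ in the orthonormal Hermite basis. Integration by parts shows that the $(j-1)$th coefficient of $F'$ is $j^{1/2}a_j$. Hermite polynomials of degrees $i$ and $j$, evaluated at $N_1$ and $N_2$, have inner product $\rho^j1\{i=j\}$. Therefore

$$\Psi(v,m(x),\rho)=\sum_{j\ge1}a_j^2\rho^j,\qquad vJ(x,\rho)=\sum_{j\ge1}ja_j^2\rho^{j-1}.$$

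Hence $\Psi(v,m(x),\rho)=\int_0^1v\rho J(x,t\rho)\,dt$, which proves the equality. Moreover,

$$S_\lambda^2=\sum_{j\ge1}\int r^j\,dy\int a_j^2\,\omega^2\,dx.$$

Each $r^j$ is continuous, compactly supported and positive definite, so every term is nonnegative. The second term is positive, since $2^{1/2}a_2=E[NF'(N)]>0$ for the nondecreasing, nonconstant function $F'$. In the first term, $\int r=1/D$ and $a_1=EF'(N)=v^{1/2}\Lambda_m(v,m(x))$. By the Cauchy–Schwarz inequality and $\int_Af\le1$,

$$S_\lambda^2>\int\Lambda_m^2(Df,m)\,f\,\omega^2\,dx\ge\tau_\lambda^2.\qquad\square$$

**LEMMA 4.** *We have $ET=h^{-1}e(n)+b(n)+o(1)$.*

PROOF. Fix $x\in A$; all bounds below are uniform in $x$. By (2.3) and Taylor's formula,

$$v_n:=\operatorname{Var}Z(x)=Df(x)-h\,\kappa\cdot\nabla f(x)+O(h^2),\tag{2.7}$$

which is bounded away from $0$. Let

$$F(u)=H(v_n^{1/2}u+m_n(x))-\Lambda(v_n,m_n(x)).$$

Since $EF(N)=0$, Stein's equation $\chi'-u\chi=F$ has the solution

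$$\chi(u)=e^{u^2/2}\int_{-\infty}^uF(w)e^{-w^2/2}\,dw=-e^{u^2/2}\int_u^\infty F(w)e^{-w^2/2}\,dw.$$

The first form for $u\le0$ and the second for $u\ge0$ give $|\chi(u)|\le C(1+|u|)^p$. By the equation, $\chi'$ is locally Lipschitz and $|\chi''(u)|\le C(1+|u|)^{p+2}$ almost everywhere.

Put $\eta_k=Y_k(x)/v_n^{1/2}$, $W=\sum_k\eta_k$ and $W_1=W-\eta_1$. Then $E\eta_1=0$, $nE\eta_1^2=1$, $|\eta_1|\le C\delta$, and $\eta_1$ is independent of $W_1$. Taylor's formula and (2.4) yield

$$E[W\chi(W)]=nE\big[\eta_1\{\chi(W_1+\eta_1)-\chi(W_1)\}\big]=E\chi'(W_1)+O(\delta)=E\chi'(W)+O(\delta).$$

Thus $EF(W)=O(\delta)$, that is,

$$EH(Z(x))=\Lambda(v_n,m_n(x))+O(\delta).$$

Expand $\Lambda$ in its first argument using (2.7), and integrate against $\omega/h$. The error is $O(h+\delta/h)=o(1)$. □

PROOF OF THEOREM. We use the martingale central limit theorem in the following form [Hall and Heyde (1980), Corollary 3.1]. Suppose that, for each $n$, the variables $L_1,\dots,L_n$ are martingale differences with respect to a fixed filtration. If $\sum_kE_{k-1}L_k^2$ converges in probability to a constant $s^2$ and $\sum_kEL_k^4\to0$, then $\sum_kL_k\to_{\mathscr D}N(0,s^2)$.

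Lemmas 2 and 3 give the first condition, with $s^2=S_\lambda^2-\tau_\lambda^2>0$. By (2.2) and (2.4), $\sum_kEL_k^4\le C/n$. Lemmas 1 and 4 now show that

$$T-h^{-1}e(n)-b(n)\to_{\mathscr D}N\big(0,\ S_\lambda^2-\tau_\lambda^2\big).\tag{2.8}$$

Also $s^2(n)\to S_\lambda^2-\tau_\lambda^2\in(0,\infty)$. Every subsequence contains one along which these two limits hold, so both assertions of the theorem follow. □

PROOF OF COROLLARY. Part (i) follows from (2.8) and $b(n)\to b_\lambda$. Along any subsequence satisfying (2.1), the left side of (1.1) therefore converges in law to $N(b_\lambda/S_\lambda,\ 1-\tau_\lambda^2/S_\lambda^2)$. This law is standard normal exactly when $b_\lambda=\tau_\lambda=0$, which proves the equivalence in (ii). Finally, $\kappa=0$ for an even kernel, and $\tau_0=0$ because $\Lambda_m(v,0)=0$. □
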